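\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\eps}{\varepsilon}

\title{Instance-Wise Limits of Generalized First-Order Methods\\ at a Computational Threshold via Gaussian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution locates the signal strength at which first-order methods begin to succeed in the spiked Wigner model, but does not describe the threshold itself. We show that in a window of width $n^{-1/2}$ around it, hardness is a property of the individual data matrix, and we determine this property. One asymptotically Gaussian statistic $\hat S$, computable from $n^\delta$ matrix--vector products for any $\delta>0$, sorts the instances. If $\hat S>0$, then $(\pi+o(1))\,n^{1/4}/\sqrt{a\hat S}$ products are necessary and sufficient, where $a$ is an explicit constant. If $\hat S<0$, then $o(\sqrt n/\log n)$ products do not suffice. The lower bounds apply to all adaptive methods, with no restriction on smoothness or computation, and survive $n^{1/4-\eps}$ bits of arbitrary advice. The proof couples an arbitrary method to a single Brownian observation of the signal. This gives a state evolution that holds along the sample path, with error $O(T\log n/n)$ over $T$ steps.
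\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A first-order method sees a data matrix only through its products with vectors. We study such methods in the spiked Wigner model
\begin{align}
M=\frac{\sqrt\lambda}{n}\,\theta\theta^\top+A. \label{eq:model}
\end{align}
The noise $A\sim\mathsf{GOE}(n)$ is symmetric, with independent $\normal(0,1/n)$ entries above the diagonal and $\normal(0,2/n)$ entries on it. The signal $\theta\in\R^n$ is independent of $A$, and both its prior and $\lambda$ are known. A \emph{generalized first-order method}, or simply a method, is a recursion
\begin{align}
x_t=M f_t(x_{<t},U)+g_t(x_{<t},U),\qquad \hat\theta_t=\hat\theta_t(x_{\le t},U), \label{eq:method}
\end{align}
where $U$ is an independent random seed and $\hat\theta_t$ is an estimate of $\theta$. We allow $f_t,g_t,\hat\theta_t$ to be arbitrary measurable functions. Thus \eqref{eq:method} describes every adaptive algorithm that makes one product per step.

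Among Lipschitz methods with a bounded number of steps, Bayes approximate message passing (AMP) is optimal \cite{CMW,MWu}. Its error is governed by a scalar state evolution $\gamma_{t+1}=\lambda\Psi(\gamma_t)$. For many priors the limit of this recursion jumps at a value $\lambda_*$ where the graph of $\lambda\Psi$ is tangent to the diagonal. This value is the conjectured threshold for efficient estimation \cite{LKZ,LM}. What can be computed at the threshold has remained unclear; see \cite{FJSW}.

Reeves \cite{Reeves} proved that the iterates of a Lipschitz method can be coupled to a conditionally Gaussian process with an error of order one in Euclidean norm, and that this order cannot be improved. Such an error moves normalized overlaps by $n^{-1/2}$. When $\lambda-\lambda_*$ is also of order $n^{-1/2}$, this is the width of the gap through which state evolution must pass. Fluctuations at the scale of the coupling error then decide between success and failure. Do they belong to the algorithm, so that a better design or a restart can overcome them, or do they belong to the data?

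We show that they belong to the data. Our comparison process is a Brownian observation of the signal,
\begin{align}
h(\gamma)=\gamma\theta+B(\gamma),\qquad \gamma\ge0, \label{eq:h}
\end{align}
where $B$ is a standard Brownian motion in $\R^n$. Every method reads this path up to a random time $\gamma_t$, and the path itself limits how fast $\gamma_t$ can grow.

Say that a method \emph{succeeds at time $t$} if $\|\hat\theta_t-\theta\|^2\le nD$. Here $D$ is any fixed level inside the jump of the state evolution error. The precise setting, and the constants $\gamma_*,a,V$, are given in Section~\ref{sec:SE}.

\begin{theorem}[Complexity of Individual Instances]\label{thm:intro}
Let $\theta$ have i.i.d.\ entries with a law satisfying Condition~\ref{cond:spin}, and let $\lambda=\lambda_*+\beta/\sqrt n$ with $\beta\in\R$ fixed. For each $\delta\in(0,1/4)$ there is a statistic $\hat S=\hat S(M)$, computed from $\lceil n^\delta\rceil$ products, that converges in law to $\normal(\beta\Psi(\gamma_*),\lambda_*^2V)$. Put
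\begin{align}
\tau_n=\frac{\pi\,n^{1/4}}{\sqrt{a\hat S}}\quad\text{if }\hat S>0,\qquad \tau_n=\infty\quad\text{otherwise.} \label{eq:tau}
\end{align}
For every $\eps>0$, each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] If $\tau_n<\infty$, an explicit method succeeds by time $(1+\eps)\tau_n$.
\item[(b)] Given any $T_n=o(\sqrt n/\log n)$ and any family of at most $\exp(n^{1/4-\eps})$ methods, chosen before the data are drawn, no member of the family succeeds at any time $t\le\min\{(1-\eps)\tau_n,T_n\}$.
\end{enumerate}
\end{theorem}

Part (b) allows the member of the family to be selected afterwards by an oracle that knows $\theta$ and $M$. It therefore covers restarts, tuning of parameters against the truth, and $n^{1/4-\eps}$ bits of arbitrary advice. At $\lambda=\lambda_*$, asymptotically half of the instances are solved with $O_{\PP}(n^{1/4})$ products. The other half resist every such family, and a short computation tells which half a given matrix is in.

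\paragraph{Outline of contributions:}
\begin{enumerate}
\item \textbf{Brownian Coupling:} We couple any method, for up to $n-1$ steps, to the path \eqref{eq:h} (Theorem~\ref{thm:coupling}).
\item \textbf{Sample-Path State Evolution:} Replacing $\Psi$ by its empirical version along the path gives a recursion that bounds every method with error $O(T\log n/n)$. The result is non-asymptotic and allows non-product priors (Theorem~\ref{thm:path}).
\item \textbf{Matching Bounds for Each Instance:} We construct a method that follows this recursion through the bottleneck, and show that no other method is faster on the same matrix (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. Scalar functions act on vectors entrywise. The letter $C$ denotes constants that do not depend on $n$ or $t$. We write $x\asymp y$ if $x/y$ lies between two positive constants, and $x\lesssim y$ if $x\le C(\log n)^C y$.

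\section{Background}

\subsection{State Evolution and Its Threshold}\label{sec:SE}

Let $\nu$ be a probability measure on $[-1,1]$ with mean $\mu>0$. Any bounded prior with nonzero mean can be rescaled to this form. Define
\[
\eta(h,\gamma)=\frac{\int u\,e^{hu-\gamma u^2/2}\,\nu(du)}{\int e^{hu-\gamma u^2/2}\,\nu(du)},\qquad \eta'=\partial_h\eta .
\]
The partial derivatives of $\eta$ are multiples of joint cumulants of $(u,u^2)$ under a law on $[-1,1]$. Each is therefore bounded on $\R^2$, and $0\le\eta'\le1$. For independent $\Theta\sim\nu$ and $Z\sim\normal(0,1)$, put
\[
\hat\Theta_\gamma=\eta(\gamma\Theta+\sqrt\gamma Z,\gamma),\qquad \mmse(\gamma)=\E(\Theta-\hat\Theta_\gamma)^2,\qquad \Psi(\gamma)=\E\Theta^2-\mmse(\gamma).
\]
The function $\Psi$ is smooth on $[0,\infty)$, with $\Psi'(\gamma)=\E\,\eta'(\gamma\Theta+\sqrt\gamma Z,\gamma)^2$ \cite{GWSV}. This derivative is positive unless $\nu$ is a point mass. After $t$ steps, Bayes AMP has asymptotic error $\mmse(\gamma_t)$, where $\gamma_0=0$ and $\gamma_{t+1}=\lambda\Psi(\gamma_t)$.

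\begin{condition}[Spinodal Threshold]\label{cond:spin}
There are $\lambda_*>0$ and $0<\gamma_*<\gamma_+$ such that $F(\gamma):=\lambda_*\Psi(\gamma)-\gamma$ vanishes at $\gamma_*$, is positive on the rest of $[0,\gamma_+]$, and has $a:=F''(\gamma_*)/2>0$.
\end{condition}

For $\lambda\le\lambda_*$ state evolution never passes $\gamma_*$, and for $\lambda>\lambda_*$ it passes $\gamma_+$. We fix a target error $D$ and define a variance $V$ by
\[
\mmse(\gamma_+)<D<\mmse(\gamma_*),\qquad V:=\operatorname{Var}\big(\Theta^2-(\Theta-\hat\Theta_{\gamma_*})^2\big).
\]
We have $V>0$ because $\eta$ is strictly increasing in $h$. The \emph{critical window} refers to $\theta\sim\nu^{\otimes n}$ under Condition~\ref{cond:spin}, with $\lambda=\lambda_*+\beta/\sqrt n$ and $\beta$ fixed. We set $F(\gamma)=F(0)$ for $\gamma<0$.

\begin{example}[Planted Submatrix]\label{ex}
Condition~\ref{cond:spin} holds for $\nu=\mathrm{Bernoulli}(p)$ with any sufficiently small fixed $p$ (Section~\ref{sec:ex}). As $p\to0$ we have $\lambda_*p^2\to1/e$, the constant of \cite{DM}.
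\end{example}

\subsection{Generalized First-Order Methods}\label{sec:gfom}

Apply Gram--Schmidt to $f_1,f_2,\dots$ to obtain orthonormal vectors $q_1,q_2,\dots$. When $f_t$ lies in the span of $q_1,\dots,q_{t-1}$, use the first standard basis vector outside that span in its place. Let $P_t$ be the projection onto the span of $q_1,\dots,q_t$, and let $P_t^\perp=I-P_t$. Define
\begin{align}
\tilde y_t=\sqrt n\,P_t^\perp Mq_t,\qquad b_t=\sqrt\lambda\,\langle q_t,Mq_t\rangle. \label{eq:transcript}
\end{align}
Since $M$ is symmetric,
\[
Mq_t=n^{-1/2}\tilde y_t+\lambda^{-1/2}b_tq_t+n^{-1/2}\sum_{s<t}\langle\tilde y_s,q_t\rangle q_s .
\]
Hence $q_{t+1}$ and $\hat\theta_t$ are functions of $U$ and the \emph{transcript} $(\tilde y_s,b_s)_{s\le t}$. We identify a method with these functions.

\subsection{Connection with Related Work}

\begin{itemize}
\item Our starting point is the coupling of Reeves \cite{Reeves}, which builds on Gaussian conditioning \cite{Bolthausen,BM}. It adds independent noise along the previous directions so that each product yields a fresh standard Gaussian vector. We use the same device. The comparison in \cite{Reeves} has a deterministic covariance and an error bound exponential in $T$. Ours runs on a random clock.

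\item Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MWu} prove that Bayes AMP is optimal for a fixed number of steps, up to $o(1)$. The second paper argues by orthogonalization and sufficiency, as we do. Simchowitz, El Alaoui and Recht \cite{SER} prove lower bounds for arbitrary adaptive products in principal component analysis. These results do not resolve a window of width $n^{-1/2}$.

\item Fu, Jones, Sohn and Wein \cite{FJSW}, extending \cite{MWein}, show that polynomials of degree $o(n)$ cannot beat the AMP fixed point when it is stable. At a tangency they prove this for degree $o(n^{1/5})$, and leave the complexity of that case open. Theorem~\ref{thm:intro} shows that, at a tangency satisfying Condition~\ref{cond:spin}, an efficient method beats the fixed point on half of the instances.

\item Finite-sample analyses of specific AMP iterations include \cite{RV,LW,LFW}, and the last two allow polynomially many steps. Gaussian scaling laws at a threshold are known for iterative decoding on the erasure channel \cite{AMRU} and for the core of a random hypergraph \cite{DeM}. Those laws concern one algorithm. Corollary~\ref{cor} comes with a converse for a whole class, in the manner of channel dispersion \cite{PPV}.

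\item Several tools are borrowed. The process \eqref{eq:h} is stochastic localization \cite{Eldan,EM}. Building an estimate from orthogonal increments follows incremental AMP \cite{Montanari}. A union bound over short descriptions is a standard device in adaptive data analysis \cite{Dwork}. The inverse square root law for passing a tangency is classical \cite{PM}.
\end{itemize}

\section{Main Results}

In Sections~\ref{sec:coupling} and~\ref{sec:path}, the prior $\nu_n$ of $\theta$ is any law on $\{\|\theta\|\le\sqrt n\}$, and $1\le T<n$. Constants may depend on upper bounds for $\lambda$ and $1/\lambda$. Write $\nu_n^{h,\gamma}$ for the law proportional to $e^{\langle h,u\rangle-\gamma\|u\|^2/2}\nu_n(du)$, and $\eta_n(h,\gamma)$ for its mean. For $\nu_n=\nu^{\otimes n}$, the map $\eta_n$ is $\eta$ applied entrywise.

\subsection{Coupling Construction}\label{sec:coupling}

Fix a method. Let $c_t^\circ=\sqrt{\lambda/n}\,\langle q_t,\theta\rangle$, and let $c_t$ be the nearest odd multiple of $n^{-4}$, with ties rounded up. The rounding makes $c_t$ nonzero and gives it polynomially many values. Put $\gamma_t=\sum_{s\le t}c_s^2$, so that
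\begin{align}
\Big|\gamma_t-\frac\lambda n\|P_t\theta\|^2\Big|\le Cn^{-3}. \label{eq:clock}
\end{align}
From now on $\gamma_t$ denotes this random clock.

\begin{definition}[Coupling Construction]\label{def:coupling}
We define two laws for $(\theta,U,y_{\le T},b_{\le T})$. Under both, the method receives $\tilde y_t=P_t^\perp y_t$ and $b_t$ at time $t$.
\begin{enumerate}
\item Under $\PP$, the method runs on $M$, the variables $(\tilde y_t,b_t)$ are given by \eqref{eq:transcript}, and
\[
y_t=\tilde y_t+P_t(c_t\theta+z_t'),
\]
where the $z_t'\sim\normal(0,I_n)$ are independent of each other and of $(\theta,A,U)$.
\item Under $\QQ$, the variables $\theta$, $U$, $B$ and $\zeta_1,\zeta_2,\dots\sim\normal(0,1)$ are independent, $h$ is given by \eqref{eq:h}, and
\[
y_t=\frac{h(\gamma_t)-h(\gamma_{t-1})}{c_t},\qquad b_t=c_t^2+\sqrt{2\lambda/n}\,\zeta_t .
\]
\end{enumerate}
Under both laws, set $h_t=\sum_{s\le t}c_sy_s$ and $m_t=\eta_n(h_t,\gamma_t)$.
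\end{definition}

\begin{theorem}\label{thm:coupling}
Under $\QQ$ we have $h_t=h(\gamma_t)$ and $y_t=c_t\theta+z_t$, where $z_t\sim\normal(0,I_n)$ is independent of $(\theta,U,\zeta,z_{<t})$. For every event $\mathcal E$ determined by $(\theta,U,y_{\le T},b_{\le T})$,
\begin{align}
|\PP(\mathcal E)-\QQ(\mathcal E)|\le Cn^{-3}\sqrt{\QQ(\mathcal E)}. \label{eq:transfer}
\end{align}
\end{theorem}

In particular, the two processes can be coupled to agree with probability $1-Cn^{-3}$. The square root in \eqref{eq:transfer} also lets us transfer exponentially small probabilities.

\subsection{Sample-Path State Evolution}\label{sec:path}

\begin{condition}\label{cond:cov}
For all $h\in\R^n$ and $\gamma\ge0$, the covariance of $\nu_n^{h,\gamma}$ has operator norm at most $K$.
\end{condition}

This holds with $K=1$ for product measures on $[-1,1]^n$. It also holds for products of bounded blocks and for strongly log-concave priors. Define the empirical state evolution map
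\[
\Psi_n(\gamma)=\frac1n\Big(\|\theta\|^2-\|\theta-\eta_n(h(\gamma),\gamma)\|^2\Big).
\]
It is a function of $(\theta,B)$ alone, so its law does not depend on the method. Under $\PP$ we evaluate it only at the times $\gamma_t$, with $h_t$ in place of $h(\gamma_t)$.

\begin{theorem}\label{thm:path}
Assume Condition~\ref{cond:cov}. For $r\ge0$, put $\omega=C(T\log n+r)$, where $C$ also depends on $K$. For every method, under either $\PP$ or $\QQ$, the following hold with probability at least $1-e^{-r}$ for all $0\le t\le T$:
\begin{gather}
\|\theta-\hat\theta_t\|^2\ge\|\theta-m_t\|^2-\omega,\qquad \|P_{t+1}(\theta-m_t)\|^2\le\omega, \label{eq:est}\\
\tfrac12\|P_{t+1}^\perp m_t\|^2-\omega\ \le\ n\Big(\Psi_n(\gamma_t)-\frac{\gamma_{t+1}}{\lambda}\Big)\ \le\ 2\|P_{t+1}^\perp m_t\|^2+\omega. \label{eq:path}
\end{gather}
\end{theorem}

Every method therefore obeys $\gamma_{t+1}\le\lambda\Psi_n(\gamma_t)+\lambda\omega/n$. Near-equality holds exactly when $m_t$ lies close to the span of the queries. An error of order one in the approximation of $m_t$ enters \eqref{eq:path} through its square, and so changes the clock by only $O(1/n)$. This is why the $n^{-1/2}$ fluctuations of $\Psi_n$ can be resolved.

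\subsection{An Instance-Optimal Method}

We now work in the critical window. A method cannot compute $m_t$, because the coefficients $c_t$ depend on $\theta$. It can estimate $c_t^2$ by $b_t$, but inside the bottleneck the noise in $b_t$ is as large as $c_t^2$. The method below uses its first steps to measure the width of the bottleneck, and afterwards predicts $c_t^2$.

\begin{definition}\label{def:alg}
Fix $\delta\in(0,1/4)$ and $\gamma'\in(\gamma_*,\gamma_+)$ with $\mmse(\gamma')<D$. Put $t_0=\lceil n^\delta\rceil$, $\hat h_0=0$, $\hat\gamma_0=0$ and $\hat m_0=\mu\mathbf 1$. For $t=1,2,\dots$, perform the following steps.
\begin{enumerate}
\item Let $q_t$ be the unit vector in the direction of $P_{t-1}^\perp\hat m_{t-1}$, with the convention of Section~\ref{sec:gfom} if this vanishes. Compute $(\tilde y_t,b_t)$ and $\tilde\gamma_t=\sum_{s\le t}b_s$.
\item Define $\hat c_t>0$ by
\[
\hat c_t^2=\begin{cases}\max\{1/n,\ b_t\},&t\le t_0,\\ \max\{1/n,\ F(\tilde\gamma_{t-1})+\hat S/\sqrt n\},&t>t_0,\end{cases}
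\qquad\text{where}\quad \hat S=\frac{\sqrt n}{t_0}\sum_{s=1}^{t_0}\big(b_s-F(\tilde\gamma_{s-1})\big).
\]
\item Set $\hat p_t=\sqrt{n/\lambda}\sum_{s\le t}\hat c_sq_s$ and $\hat y_t=\tilde y_t+\hat c_t\hat p_t$, and update
\[
\hat h_t=\hat h_{t-1}+\hat c_t\hat y_t,\qquad \hat\gamma_t=\hat\gamma_{t-1}+\hat c_t^2,\qquad \hat m_t=\eta(\hat h_t,\hat\gamma_t).
\]
\end{enumerate}
The method stops at the first time $\hat\tau$ with $\tilde\gamma_{\hat\tau}\ge\gamma'$, and outputs $\hat m_{\hat\tau}$.
\end{definition}

Apart from the product and the evaluations of $\eta$ and $F$, step $t$ takes $O(nt)$ operations.

\begin{theorem}\label{thm:upper}
In the critical window, $\hat S$ converges in law to $\normal(\beta\Psi(\gamma_*),\lambda_*^2V)$. The statistics for two values of $\delta$ differ by $o_{\PP}(1)$. For every $\eps>0$, with probability tending to one, either $\hat S\le0$ or
\[
|\hat\tau/\tau_n-1|\le\eps\qquad\text{and}\qquad\|\hat m_{\hat\tau}-\theta\|^2\le nD .
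\]
\end{theorem}

\subsection{Lower Bound for Individual Instances}

\begin{theorem}\label{thm:lower}
In the critical window, fix $\eps>0$ and $\delta'\in(0,1/4)$, and let $T_n=o(\sqrt n/\log n)$. For any sequence of families $\mathcal M_n$ of at most $\exp(n^{\delta'})$ methods,
\[
\PP\Big[\text{some method in $\mathcal M_n$ succeeds at some time }t\le\min\{(1-\eps)\tau_n,T_n\}\Big]\to0 .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give Theorem~\ref{thm:intro}. The limit law of $\hat S$ is continuous, so averaging over instances gives the following.

\begin{cor}\label{cor}
Suppose that $T_n=o(\sqrt n/\log n)$ and $T_n/n^{1/4}\to u\in(0,\infty]$. With $\Phi$ the standard normal distribution function,
\[
\sup_{\text{methods}}\PP\big[\|\hat\theta_{T_n}-\theta\|^2\le nD\big]\ \to\ \Phi\left(\frac{\beta\Psi(\gamma_*)-\pi^2/(au^2)}{\lambda_*\sqrt V}\right).
\]
\end{cor}

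\begin{remark}
Theorem~\ref{thm:lower} concerns the number of products, and is not a lower bound for all polynomial-time algorithms. We do not know whether the exponent $1/2$ in the budget or the exponent $1/4$ in the advice can be increased. Nor do we know whether the usual Bayes AMP iteration attains $\tau_n$.
\end{remark}

\section{Proofs of Main Results}

\subsection{Proof of Coupling Construction (Theorem~\ref{thm:coupling})}

Under $\QQ$, let $\mathcal F_\gamma$ be generated by $\theta,U,\zeta$ and $B$ restricted to $[0,\gamma]$. By induction, each $\gamma_t$ is a stopping time with finitely many values, and $c_t$ is $\mathcal F_{\gamma_{t-1}}$-measurable. By the strong Markov property, $z_t=(B(\gamma_t)-B(\gamma_{t-1}))/c_t$ is standard Gaussian and independent of $\mathcal F_{\gamma_{t-1}}$. The identity $h_t=h(\gamma_t)$ follows by telescoping.

Under $\PP$, condition on $\theta,U,z'_{<t}$ and $Aq_1,\dots,Aq_{t-1}$. Then $P_{t-1}^\perp AP_{t-1}^\perp$ has the law of $P_{t-1}^\perp A'P_{t-1}^\perp$ for an independent $A'\sim\mathsf{GOE}(n)$. This follows by induction from orthogonal invariance: in an orthonormal basis of the range of $P_{t-1}^\perp$ that starts with $q_t$, the next product reveals the first row and column, and these are independent of the other entries.

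Consequently, given $(\theta,U,y_{<t},b_{<t})$, the variables $y_t$ and $b_t$ are independent, with
\[
y_t\sim\normal\big(c_t\theta+(c_t^\circ-c_t)P_t^\perp\theta,\ I_n\big),\qquad b_t\sim\normal\big((c_t^\circ)^2,\ 2\lambda/n\big).
\]
Under $\QQ$ the same holds with $c_t$ in place of $c_t^\circ$. For two Gaussian laws with equal covariance and whitened mean difference $v$, the likelihood ratio has second moment $e^{\|v\|^2}$. Here $\|v\|^2\le Cn^{-7}$ at every step. Hence $L=d\PP/d\QQ$ satisfies $\E_\QQ(L-1)^2\le Cn^{-6}$, and \eqref{eq:transfer} follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Sample-Path State Evolution (Theorem~\ref{thm:path})}

By \eqref{eq:transfer} it suffices to work under $\QQ$, after replacing $r$ by $2r+C$. Put $e_t=\theta-m_t$, and let $W_t$ be the span of $q_1,\dots,q_{t+1}$, $\hat\theta_t$ and $m_t$.

\paragraph{Freezing the Coefficients.}
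Fix $t\le T$ and a deterministic sequence $(c_1,\dots,c_t)$ of possible coefficient values. Run the construction of $\QQ$ with these values in place of the true ones. Then $\gamma_t$ is deterministic, and $W_t$ and $m_t$ are functions of $U$, $\zeta$ and the path $h$ on $[0,\gamma_t]$.

The bridge of $h$ on this interval is independent of $(\theta,h(\gamma_t))$. So, given all of these variables, $\theta$ has law $\nu_n^{h(\gamma_t),\gamma_t}$, whose mean is $m_t$. By Lemma~\ref{lem:proj}, with probability at least $1-e^{-r'}$,
\[
\|P_{W_t}e_t\|^2\le8K\big((T+3)\log5+r'\big).
\]
There are at most $(T+1)(Cn^4)^T$ choices of $t$ and of the sequence. On every outcome, the actual process agrees with one of these frozen processes. A union bound shows that, with probability at least $1-e^{-r}$,
\begin{align}
\|P_{W_t}e_t\|^2\le\omega_0:=C(T\log n+r)\qquad\text{for all }t\le T. \label{eq:orth}
\end{align}

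\paragraph{Consequences.}
The second bound in \eqref{eq:est} is immediate. For the first, $v=m_t-\hat\theta_t$ lies in $W_t$, so
\[
\|\theta-\hat\theta_t\|^2-\|e_t\|^2=\|v\|^2+2\langle e_t,v\rangle\ge\|v\|^2-2\sqrt{\omega_0}\,\|v\|\ge-\omega_0 .
\]
Next, $w=P_{t+1}^\perp m_t$ also lies in $W_t$, and
\[
n\Psi_n(\gamma_t)-\|P_{t+1}\theta\|^2=\|P_{t+1}^\perp\theta\|^2-\|e_t\|^2=\|w\|^2+2\langle e_t,w\rangle-\|P_{t+1}e_t\|^2 .
\]
By \eqref{eq:orth}, the right side lies between $\frac12\|w\|^2-3\omega_0$ and $2\|w\|^2+\omega_0$. Together with \eqref{eq:clock}, this proves \eqref{eq:path}. \qed

\subsection{Fluctuations in the Critical Window}

For the remaining proofs, set
\begin{gather*}
\Delta=n^{-1/4},\qquad \sigma(\gamma)=\Delta+|\gamma-\gamma_*|,\qquad\sigma_t=\sigma(\gamma_t),\\
\xi(\gamma)=\sqrt n\big(\lambda\Psi_n(\gamma)-\lambda_*\Psi(\gamma)\big),\qquad S=\xi(\gamma_*).
\end{gather*}
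With this notation,
\begin{align}
\lambda\Psi_n(\gamma)-\gamma=F(\gamma)+\Delta^2\xi(\gamma). \label{eq:xi}
\end{align}
Condition~\ref{cond:spin} gives $F(\gamma)\asymp(\gamma-\gamma_*)^2$ on $[0,\gamma_+]$, and $|F'(\gamma)|\le C\sigma(\gamma)$ on bounded sets. For large $n$, every $\gamma_t$ lies in the finite set $\mathcal G=\{\gamma_*\}\cup(n^{-8}\mathbb Z\cap[0,\lambda+1])$.

\begin{lemma}\label{lem:fluct}
Under $\QQ$, the variable $S$ converges in law to $\normal(\beta\Psi(\gamma_*),\lambda_*^2V)$. For $r\ge\log n$, with probability at least $1-e^{-r}$, all $\gamma,\bar\gamma\in\mathcal G$ satisfy
\[
|\xi(\gamma)-\xi(\bar\gamma)|\le C\sqrt{r|\gamma-\bar\gamma|},\qquad
\Big|\frac1n\|\theta-\eta(h(\gamma),\gamma)\|^2-\mmse(\gamma)\Big|\le C\sqrt{r/n}.
\]
\end{lemma}

\begin{proof}
The function $\Psi_n$ is the average of the i.i.d.\ bounded processes $\theta_i^2-(\theta_i-\eta(h_i(\gamma),\gamma))^2$, whose mean is $\Psi(\gamma)$. The first claim is the central limit theorem. Since $\eta$ is bounded and Lipschitz, the increment of each process between $\gamma$ and $\bar\gamma$ has sub-Gaussian norm at most $C|\gamma-\bar\gamma|^{1/2}$. The same is then true of $\xi(\gamma)-\xi(\bar\gamma)$, whose mean is $\beta(\Psi(\gamma)-\Psi(\bar\gamma))$. The last quantity in the lemma is controlled by Hoeffding's inequality. A union bound over the $O(n^{16})$ pairs finishes the proof.
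\end{proof}

\subsection{Proof of Upper Bound (Theorem~\ref{thm:upper})}

By Theorem~\ref{thm:coupling} we may work under $\QQ$. Run the recursion for $T=\lceil n^{1/4}\log n\rceil$ steps, ignoring the stopping rule. Put
\[
\rho=n^{-\kappa},\qquad \kappa=\tfrac13\min\{\delta,\tfrac14-\delta\}.
\]
Then $\Delta^{1/2}\le\rho^2$, and each of $t_0^{-1/2}$, $t_0\Delta$ and $\rho^2$ is smaller than $\rho$ by a power of $n$. Fix $\eps_0>0$ and assume $|S|\le1/\eps_0$. Constants may depend on $\eps_0$. Write
\[
G(\gamma)=F(\gamma)+S\Delta^2,\qquad d_t=\hat c_t-c_t,\qquad E_t=n^{-1/2}\|\hat h_t-h_t\|+|\hat\gamma_t-\gamma_t| .
\]

\paragraph{High Probability Bounds.}
With probability tending to one, the following hold for all $t\le T$.

First, Theorem~\ref{thm:path} and Lemma~\ref{lem:fluct} hold with $r=\log n$. In particular $\omega/n\lesssim\Delta^3$.

Second, standard Gaussian tail bounds give
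\[
\|[y_1,\dots,y_T]\|_{\mathrm{op}}\le C\sqrt n,\qquad\|y_t\|_\infty\lesssim1,\qquad\|P_tz_t\|^2\lesssim T,\qquad|\zeta_t|\lesssim1,\qquad\Big|\sum_{s\le t}\zeta_s\Big|\lesssim\sqrt t .
\]
For the third of these, note that $P_t$ is determined before $z_t$. The last two imply
\begin{align}
|b_t-c_t^2|\lesssim\Delta^2,\qquad|\tilde\gamma_t-\gamma_t|\lesssim\Delta^2\sqrt t,\qquad|F(\tilde\gamma_t)-F(\gamma_t)|\lesssim\sigma_t\Delta^2\sqrt t . \label{eq:b}
\end{align}

Third, consider the martingale
\[
N_t=\sum_{s\le t}c_s\big[\eta'(h_{s-1},\gamma_{s-1})-\eta'(\hat h_{s-1},\hat\gamma_{s-1})\big]\odot z_s .
\]
Each coordinate has predictable variance at most $\gamma_T\le C$. Applying Lemma~\ref{lem:mart} to every coordinate and summing gives
\begin{align}
\frac1n\|N_t\|^2\lesssim\frac1n+\sum_{s\le t}c_s^2E_{s-1}^2 . \label{eq:N}
\end{align}
The rest of the argument is deterministic.

\paragraph{Induction Hypothesis.}
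Let $\mathrm H_t$ be the statement that, for all $1\le s\le t$,
\begin{align}
c_s>0,\qquad|c_s^2-G(\gamma_{s-1})|\le\rho\,\sigma_{s-1}^2,\qquad|d_s|\le\rho\Delta . \label{eq:H}
\end{align}
We prove $\mathrm H_t$ for $t\le t_0$. When $S\ge\eps_0$, we prove it for all $t\le\min\{\hat\tau,T\}$. The statement $\mathrm H_0$ is empty. Assume $\mathrm H_t$ for some $t$ in the relevant range.

\paragraph{Size of the Steps.}
Put $u_s=\gamma_*-\gamma_s$. Suppose that $s\le t$ and $u_{s-1}\ge\Delta/\rho$. Then \eqref{eq:H} gives
\[
c_s^2=F(\gamma_{s-1})+o(u_{s-1}^2)\asymp u_{s-1}^2,\qquad
u_s=\lambda_*\big(\Psi(\gamma_*)-\Psi(\gamma_{s-1})\big)+o(u_{s-1}^2)\asymp u_{s-1}.
\]
Hence $1/u_s-1/u_{s-1}=c_s^2/(u_su_{s-1})\asymp1$. Since $1/t_0\gg\Delta/\rho$, induction on $s$ yields
\begin{align}
\gamma_*-\gamma_s\asymp\sigma_s\asymp\frac1{s+1}\qquad\text{for }s\le\min\{t,t_0\}. \label{eq:approach}
\end{align}
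For large $n$, the constants here do not depend on $\eps_0$. It follows that $G(\gamma_s)\asymp\sigma_s^2$ for these $s$. The same holds when $S\ge\eps_0$ and $s<\hat\tau$, because then $\gamma_s\le\gamma_+$ by \eqref{eq:b}. In both cases, $\hat c_s\asymp c_s\asymp\sigma_{s-1}$ for $s\le t$.

On $[\gamma_{s-1},\gamma_s]$ we have $\sigma(\gamma)\le C\sigma_{s-1}$. Thus $c_s\le Cc_s^2/\sigma_{s-1}\le C\int_{\gamma_{s-1}}^{\gamma_s}d\gamma/\sigma(\gamma)$, and
\begin{align}
\sum_{s\le t}c_s\le C\log n,\qquad
\sum_{s\le t}s\,c_s^2=\sum_{s\le t}(\gamma_t-\gamma_{s-1})\le\sum_{s\le t}(\sigma_t+\sigma_{s-1})\lesssim1+t\sigma_t . \label{eq:sums}
\end{align}

\paragraph{Error in the Sufficient Statistic.}
We have $P_s\theta=\sqrt{n/\lambda}\sum_{j\le s}c_j^\circ q_j$, so $\|\hat p_s-P_s\theta\|\le C\sqrt n\,\rho\Delta\sqrt s$. Moreover,
\[
\hat y_s-y_s=\hat c_s(\hat p_s-P_s\theta)+d_sP_s\theta-P_sz_s .
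\]
Since $\sqrt{T/n}\lesssim\rho\Delta$, this gives
\begin{align}
n^{-1/2}\|\hat y_s-y_s\|\lesssim\rho\Delta\,(1+c_s\sqrt s). \label{eq:yhat}
\end{align}
Now write $\hat h_s-h_s=\sum_{j\le s}d_jy_j+\sum_{j\le s}\hat c_j(\hat y_j-y_j)$. Bound the first sum by the operator norm of $[y_1,\dots,y_T]$, and the second by \eqref{eq:yhat} and \eqref{eq:sums}. Also $|\hat\gamma_s-\gamma_s|\le\sum_{j\le s}|d_j|(c_j+\hat c_j)\lesssim\rho\Delta$. Therefore
\begin{align}
E_s\lesssim\rho\Delta\sqrt s\qquad\text{for }s\le t. \label{eq:E}
\end{align}

\paragraph{Distance to the Span of the Queries.}
Bound \eqref{eq:E} is too weak to be used directly in \eqref{eq:path}. However, the span of the queries contains all the earlier estimates, and a reweighting of their increments is much closer to $m_t$ than $\hat m_t$ is. Define
\[
v_t=\hat m_0+\sum_{s\le t}\frac{c_s}{\hat c_s}(\hat m_s-\hat m_{s-1}),\qquad R_t=m_t-v_t .
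\]
The vector $v_t$ lies in the span of $q_1,\dots,q_{t+1}$, so $\|P_{t+1}^\perp m_t\|\le\|R_t\|$. Let $\Gamma$ be the divided difference of Lemma~\ref{lem:taylor}. Since $m_0=\hat m_0$,
\[
R_t=\sum_{s\le t}c_s\big[\Gamma(c_s,h_{s-1},\gamma_{s-1},y_s)-\Gamma(\hat c_s,\hat h_{s-1},\hat\gamma_{s-1},\hat y_s)\big].
\]
Apply that lemma in each coordinate, using $y_s=z_s+c_s\theta$ and $\|y_s\|_\infty\lesssim1$. This gives
\[
n^{-1/2}\|R_t-N_t\|\lesssim\sum_{s\le t}c_s\Big(n^{-1/2}\|\hat y_s-y_s\|+|d_s|+c_sE_{s-1}\Big)\lesssim\rho\Delta\sum_{s\le t}\big(c_s+c_s^2\sqrt s\big).
\]
By Cauchy--Schwarz, $\sum_{s\le t}c_s^2\sqrt s\le C(\sum_{s\le t}s\,c_s^2)^{1/2}$. Combining this with \eqref{eq:N}, \eqref{eq:sums} and \eqref{eq:E}, we obtain
\begin{align}
\frac1n\|R_t\|^2\lesssim\rho^2\Delta^2(1+t\sigma_t)\lesssim\rho^2\Delta\sigma_t . \label{eq:R}
\end{align}
The last step uses $t\lesssim1/\Delta$ and $\sigma_t\ge\Delta$. The factor $\rho^2$ is what closes the induction.

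\paragraph{The Next Coefficient.}
Now suppose that $t+1$ is also in the relevant range, so that $G(\gamma_t)\asymp\sigma_t^2$. Lemma~\ref{lem:fluct} gives $|\xi(\gamma_t)-S|\lesssim\sqrt{\sigma_t}$. By \eqref{eq:path}, \eqref{eq:xi} and \eqref{eq:R},
\begin{align}
|c_{t+1}^2-G(\gamma_t)|\lesssim\Delta^2\big(\sqrt{\sigma_t}+\rho^2(1+t\sigma_t)\big)\lesssim\rho^2\Delta\sigma_t . \label{eq:next}
\end{align}
Here we used $\Delta^2\sqrt{\sigma_t}\le\Delta^{3/2}\sigma_t\le\rho^2\Delta\sigma_t$. This proves the second part of \eqref{eq:H} at time $t+1$, and shows that $|c_{t+1}|\asymp\sigma_t$.

To determine the sign, write $\theta=v_t+R_t+(\theta-m_t)$. For $t\ge1$ we have $\langle q_{t+1},v_t\rangle=(c_t/\hat c_t)\|P_t^\perp\hat m_t\|\ge0$, and for $t=0$ we have $\langle q_1,v_0\rangle=\mu\sqrt n$. By \eqref{eq:est} and \eqref{eq:R},
\[
c_{t+1}\ge-Cn^{-1/2}\big(\|R_t\|+\sqrt\omega\big)-n^{-4}=-o(\sigma_t).
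\]
Since $|c_{t+1}|\asymp\sigma_t$, it follows that $c_{t+1}>0$.

\paragraph{The Next Estimate.}
We use $|d_{t+1}|\le|\hat c_{t+1}^2-c_{t+1}^2|/c_{t+1}$. The maximum with $1/n$ in Definition~\ref{def:alg} can only decrease this error, since $c_{t+1}^2\ge1/n$. If $t<t_0$, then \eqref{eq:b} and \eqref{eq:approach} give $|d_{t+1}|\lesssim t_0\Delta^2$.

Once $\mathrm H_{t_0}$ is established, average the first bound in \eqref{eq:next} over the first $t_0$ steps. With \eqref{eq:b} and \eqref{eq:approach}, this gives
\begin{align}
|\hat S-S|\lesssim\frac1{t_0}\Big|\sum_{s\le t_0}\zeta_s\Big|+\frac1{t_0}\sum_{s<t_0}\Big(\sqrt{\sigma_s}+\rho^2(1+s\sigma_s)+\sigma_s\sqrt s\Big)\lesssim t_0^{-1/2}+\rho^2 . \label{eq:Shat}
\end{align}
For $t\ge t_0$, the bounds \eqref{eq:b}, \eqref{eq:next} and \eqref{eq:Shat} give
\[
|\hat c_{t+1}^2-c_{t+1}^2|\lesssim\sigma_t\Delta^{3/2}+(t_0^{-1/2}+\rho^2)\Delta^2+\rho^2\Delta\sigma_t,\qquad\text{so}\qquad|d_{t+1}|\lesssim(t_0^{-1/2}+\rho^2)\Delta .
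\]
In both cases the bound on $|d_{t+1}|$ is smaller than $\rho\Delta$ by a power of $n$. None of the implied constants depends on $t$. Hence $\mathrm H_{t+1}$ holds for all large $n$, and the induction is complete.

\paragraph{Conclusion.}
The sequence $S$ is tight and $\eps_0$ is arbitrary, so \eqref{eq:Shat} shows that $\hat S-S\to0$ in probability. Lemma~\ref{lem:fluct} then gives the limit law. For two values of $\delta$, the first phase of one method is an initial segment of the first phase of the other. Both statistics therefore approximate the same $S$. We also record that, with probability tending to one,
\begin{align}
C^{-1}\le t_0(\gamma_*-\gamma_{t_0})\le C,\qquad|\xi(\gamma_{t_0})-\hat S|\le\rho . \label{eq:prefix}
\end{align}

Suppose now that $S\ge\eps_0$. Then $\gamma_{t+1}-\gamma_t=(1+o(1))G(\gamma_t)$ for $t<\min\{\hat\tau,T\}$. Lemma~\ref{lem:passage}(ii), applied from time $t_0$, gives
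\[
\min\{\hat\tau,T\}\le t_0+(1+o(1))\frac{\pi}{\Delta\sqrt{aS}}<T .
\]
So the method stops before time $T$, and $\gamma_{\hat\tau}\ge\gamma'-o(1)$ by \eqref{eq:b}. Lemma~\ref{lem:passage}(i) gives the matching lower bound, and thus $\hat\tau=(1+o(1))\tau_n$. By \eqref{eq:E}, $\|\hat m_{\hat\tau}-m_{\hat\tau}\|=o(\sqrt n)$. Lemma~\ref{lem:fluct} then yields
\[
\frac1n\|\hat m_{\hat\tau}-\theta\|^2\le\mmse(\gamma')+o(1)<D .
\]
The limit law of $S$ has no atom at zero, so letting $\eps_0\to0$ completes the proof. \qed

\subsection{Proof of Lower Bound (Theorem~\ref{thm:lower})}

By Theorem~\ref{thm:upper}, increasing $\delta$ changes $\hat S$ by $o_{\PP}(1)$. We may therefore assume $\delta>\delta'$. Put $r=n^{(\delta+\delta')/2}$.

\paragraph{A Common First Phase.}
Replace each member of $\mathcal M_n$ by the method that first performs the $t_0$ steps of Definition~\ref{def:alg} and then runs that member from its beginning. The new horizon is $T=t_0+T_n$, and $\omega=o(\sqrt n)$ in Theorem~\ref{thm:path}. We work under $\PP$, with the same $(\theta,M,U,z')$ for all members. All members then share the variables $(y_t,b_t,\gamma_t,h_t)$ for $t\le t_0$. In particular, \eqref{eq:prefix} is a single event, common to all of them, and its probability tends to one by \eqref{eq:transfer}.

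For one member, consider the conclusions of Theorem~\ref{thm:path}, together with the bounds of Lemma~\ref{lem:fluct} restricted to the times $\gamma_0,\dots,\gamma_T$. These are determined by $(\theta,U,y_{\le T},b_{\le T})$. They fail with $\QQ$-probability at most $2e^{-r}$, and hence with $\PP$-probability at most $Ce^{-r/2}$. Since $r\gg n^{\delta'}$, they hold for all members simultaneously with probability tending to one. We work on this event and on \eqref{eq:prefix}. All $o(\cdot)$ terms below are uniform over the family.

\paragraph{A Common Speed Limit.}
For $t_0\le t\le T$, we have
\[
\xi(\gamma_t)\le\hat S+\rho+C\sqrt{r(\sigma_t+1/t_0)}\le\hat S+o(1)+C\sqrt{r\sigma_t},
\]
because $r=o(t_0)$. Also $\Delta^2\sqrt{r\sigma_t}\le\sqrt{r\Delta}\,\sigma_t^2=o(\sigma_t^2)$. By \eqref{eq:path} and \eqref{eq:xi}, every member obeys
\begin{align}
0\le\gamma_{t+1}-\gamma_t\le F(\gamma_t)+\hat S\Delta^2+o(\sigma_t^2). \label{eq:limit}
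\end{align}
Fix $\gamma''\in(\gamma_*,\gamma_+)$ with $\mmse(\gamma'')>D$. By \eqref{eq:est} and Lemma~\ref{lem:fluct}, success at time $t$ forces $\mmse(\gamma_t)\le D+o(1)$, and hence $\gamma_t\ge\gamma''$.

\paragraph{The Two Cases.}
Fix $\eps_0>0$. If $\eps_0\le\hat S\le1/\eps_0$, apply Lemma~\ref{lem:passage}(i) to \eqref{eq:limit}, up to the first time that $\gamma_t\ge\gamma''$. Every member needs at least $(1-o(1))\tau_n$ steps after time $t_0$ to get there. These steps are the steps of the original method.

If $\hat S\le-\eps_0$, we claim that $\gamma_t\le\gamma_*$ for all $t_0\le t\le T$. This holds at $t_0$. Suppose that $u=\gamma_*-\gamma_t\ge0$. The clock is increasing, so $u\le C/t_0$, and \eqref{eq:limit} gives
\[
\gamma_{t+1}-\gamma_*\le-u+Cu^2-\eps_0\Delta^2+o(\Delta^2+u^2)<0 .
\]
This proves the claim, and no member succeeds.

The limiting probability that neither case occurs tends to zero as $\eps_0\to0$. \qed

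\section{Further Technical Results}

\subsection{Concentration}

\begin{lemma}\label{lem:proj}
Assume Condition~\ref{cond:cov}. Let $\theta\sim\nu_n^{h,\gamma}$ have mean $m$, and let $W$ be a fixed subspace of dimension $k$. Then $\|P_W(\theta-m)\|^2\le8K(k\log5+r)$ with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
The Hessian of $v\mapsto\log\E e^{\langle v,\theta\rangle}$ is the covariance of $\nu_n^{h+v,\gamma}$. Hence $\E e^{\langle v,\theta-m\rangle}\le e^{K\|v\|^2/2}$. The unit sphere of $W$ has a $1/2$-net with at most $5^k$ points, and $\|P_W(\theta-m)\|$ is at most twice the maximum of $\langle v,\theta-m\rangle$ over this net. Apply the Chernoff bound and a union bound.
\end{proof}

The next lemma is the method of mixtures; see \cite{PKL}.

\begin{lemma}\label{lem:mart}
Let $X_t=\sum_{s\le t}\alpha_s\epsilon_s$, where $\alpha_s$ is predictable and $\epsilon_s$ is standard Gaussian given the past. Put $A_t=\sum_{s\le t}\alpha_s^2$. With probability at least $1-n^{-2}$, for all $t$,
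\[
X_t^2\le(A_t+1/n)\big(\log(1+nA_t)+4\log n\big).
\]
\end{lemma}

\begin{proof}
Average the martingale $\exp(xX_t-x^2A_t/2)$ over $x\sim\normal(0,n)$. The result is the nonnegative martingale $(1+nA_t)^{-1/2}\exp\{X_t^2/(2(A_t+1/n))\}$, which starts at one. By Ville's inequality, it ever exceeds $n^2$ with probability at most $n^{-2}$.
\end{proof}

\subsection{Increments of the Posterior Mean}

\begin{lemma}\label{lem:taylor}
For $c\ne0$, define $\Gamma(c,h,\gamma,y)=\big(\eta(h+cy,\gamma+c^2)-\eta(h,\gamma)\big)/c$. If $0<c,\hat c\le C$, then
\begin{multline*}
\Big|\Gamma(c,h,\gamma,y)-\Gamma(\hat c,\hat h,\hat\gamma,\hat y)-\big(\eta'(h,\gamma)-\eta'(\hat h,\hat\gamma)\big)y\Big|\\
\le|y-\hat y|+C(1+y^2)\Big(|c-\hat c|+c\,\big(|h-\hat h|+|\gamma-\hat\gamma|\big)\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Since $0\le\eta'\le1$, the function $\Gamma$ is $1$-Lipschitz in $y$. We may therefore take $\hat y=y$. Let $\phi(x)=\eta(h+xy,\gamma+x^2)$. Then
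\[
\Gamma=\eta'(h,\gamma)y+J,\qquad J=\int_0^1\big(\phi'(uc)-\phi'(0)\big)\,du,
\]
where primes on $\phi$ denote derivatives in $x$. For bounded $x$, each of $\phi''$, $\partial_h\phi''$ and $\partial_\gamma\phi''$ is at most $C(1+y^2)$ in absolute value. Hence $|\partial_cJ|\le C(1+y^2)$ and $|\partial_hJ|+|\partial_\gamma J|\le Cc(1+y^2)$. Change $(h,\gamma)$ first and then $c$.
\end{proof}

\subsection{Passage Through a Bottleneck}

\begin{lemma}\label{lem:passage}
Fix $\eps_0>0$ and $\gamma''\in(\gamma_*,\gamma_+)$. For $x\in[\eps_0,1/\eps_0]$, put $G=F+x\Delta^2$ and $N_*=\pi/(\Delta\sqrt{ax})$. Let $v_0\le\dots\le v_N$ be real numbers with $\Delta\ll\gamma_*-v_0\ll1$ and $v_{N-1}\le\gamma_+$.
\begin{enumerate}
\item[(i)] If $v_{j+1}-v_j\le(1+o(1))G(v_j)$ uniformly in $j<N$, and $v_N\ge\gamma''$, then $N\ge(1-o(1))N_*$.
\item[(ii)] If $v_{j+1}-v_j=(1+o(1))G(v_j)$ uniformly in $j<N$, then $N\le(1+o(1))N_*$.
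\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $u>0$. A step that starts in $[\gamma_*-u,\gamma_*+u]$ has length $O(\sigma(v_j)^2)$. Since $G\asymp\sigma^2$ and $|G'|\le C\sigma$, we have $G=(1+O(u))G(v_j)$ along the step. The integral of $1/G$ over the step is thus at most $1+O(u)+o(1)$ in case (i), and equal to $1+O(u)+o(1)$ in case (ii).

On $[\gamma_*-2u,\gamma_*+2u]$ we have $F(\gamma)=(1+O(u))\,a(\gamma-\gamma_*)^2$. Also $\int_\R dv/(av^2+x\Delta^2)=N_*$. So the integral of $1/G$ from $v_0$ to any point of $[\gamma_*+u,\gamma_*+2u]$ equals $(1+O(u)+o(1))N_*$. In case (ii), at most $O(u^{-2})$ further steps start in $[\gamma_*+u,\gamma_+]$. Let $n\to\infty$ and then $u\to0$.
\end{proof}

\subsection{Verification of Example~\ref{ex}}\label{sec:ex}

For the Bernoulli prior, $\Psi(\gamma)=\E[\Theta\hat\Theta_\gamma]$ gives
\[
p^{-2}\Psi(\gamma)=\E\,\phi_p(\gamma/2+\sqrt\gamma Z),\qquad\phi_p(v)=\frac{e^v}{1-p+pe^v}.
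\]
By Gaussian integration by parts, each derivative in $\gamma$ replaces $\phi_p$ by $(\phi_p'+\phi_p'')/2$. For $p\le1/2$, the function $\phi_p$ and its first four derivatives are bounded by $Ce^v$, and they converge to $e^v$ as $p\to0$. By dominated convergence, $p^2\gamma/\Psi(\gamma)\to\gamma e^{-\gamma}$ in $C^2[0,2]$.

The limit has a unique nondegenerate maximum, at $\gamma=1$. So for small $p$, the function $\gamma/\Psi(\gamma)$ has a unique maximizer $\gamma_*$ in $[0,2]$, which is interior and nondegenerate. Take $\lambda_*$ to be the maximum value and $\gamma_+=2$. Then $F=\Psi\cdot(\lambda_*-\gamma/\Psi)$ satisfies Condition~\ref{cond:spin}, and $\lambda_*p^2\to1/e$.

\end{document}
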